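# Sharp Smoothness Thresholds for Policy Effects on Tails and Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rothe (2010) gives root-$n$ theory for a counterfactual distribution function, Lorenz curve and Gini coefficient when the covariate densities and the conditional distribution function have $r>d$ derivatives in the $d$ covariates. We determine how far $r$ can be lowered when the counterfactual covariates lie in a known rectangle on which both densities are bounded away from zero. For a nonnegative outcome with bounded $p$-th moment, $p>1$, and mean bounded away from zero, the minimax rate for the mean, Lorenz curve and Gini coefficient is $n^{-\rho}$, where

$$\rho=\min\Big\{\frac12,\;1-\frac1p,\;\frac{4r}{4r+d},\;\frac{(4-2/p)\,r}{3r+d}\Big\},$$

apart from a logarithmic gap on one boundary curve. With two moments the root-$n$ threshold is $r=d/3$, although $r=d/4$ suffices for the whole distribution function. The cause is a range of intermediate tail probabilities, and we find the minimax error at every tail level down to $1/n$.

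**JEL Classification:** C13, C14, D63

**Keywords:** *Counterfactual Distribution, Minimax Lower Bound, Lorenz Curve, Heavy Tails, Higher-Order Estimation*

## 1 Introduction

Let an outcome be generated by the nonseparable model

$$Y=m(X,\varepsilon),\tag{1.1}$$

and let a policy replace the covariates $X\in\mathbb R^d$ by $X^*$, so that the outcome becomes $Y^*=m(X^*,\varepsilon)$. Rothe (2010) derives Gaussian limits at rate $\sqrt n$ for estimators of the distribution function of $Y^*$. Adding two moments and conditions on the outcome density, he states such limits for the Lorenz curve and Gini coefficient as well. Both results assume smoothness of order $r>d$. We ask how much smoothness each of them needs if any estimator may be used.

Counterfactual analysis is often applied to wages and incomes (DiNardo, Fortin, and Lemieux, 1996), where inequality is the main concern and only a few moments may exist. We show that in this situation the two results have different limits:

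| Object | Rate $n^{-1/2}$ is attainable uniformly if and only if |
|---|---|
| Distribution function, supremum norm | $r\ge d/4$ |
| Mean, Lorenz curve or Gini coefficient, $p>4$ moments | $r\ge d/4$ |
| Mean, Lorenz curve or Gini coefficient, $2\le p<4$ | $r\ge pd/(5p-4)$ |
| Mean, using weights that ignore the outcomes, $p\ge2$ | $r\ge pd/(4p-2)$ |

We also obtain the rates below these thresholds. Strictly above the threshold for the Lorenz curve, we recover Rothe's Gaussian limits for continuous, strictly increasing distribution functions. Strictly below it, every estimator of the Gini coefficient fails to be root-$n$ consistent at some fixed distribution. The lower bounds hold even if the policy is known to be $X^*=X/2$, one of the policies in Rothe's simulations.

The intuition for the value $d/3$ at $p=2$ is as follows. Take a tail event of probability $\tau$. On the scale $h=n^{-1/d}$ of the spacing between observations, its conditional probability can oscillate by $\min(h^r,\tau)$, and the density of $X^*$ by $h^r$. Aligning the two oscillations moves the counterfactual probability by $h^r\min(h^r,\tau)$. Relative to the standard error $\sqrt{\tau/n}$, this shift is largest at $\tau=h^r$. The ratio there is $\sqrt n\,h^{3r/2}$, which diverges when $r<d/3$.

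The closest earlier work concerns the mean of a binary outcome that is missing at random. Up to the sampling scheme, this is our problem at one fixed point of the distribution function. Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009) prove the lower bound $n^{-4r/(4r+d)}$. Robins, Li, Mukherjee, Tchetgen Tchetgen, and van der Vaart (2017) attain the resulting minimax rate when the covariate density is smooth enough. The threshold $d/4$ is therefore not new, and it goes back to Bickel and Ritov (1988) and Birgé and Massart (1995).

Estimators of counterfactual inequality measures are studied by Chernozhukov, Fernández-Val, and Melly (2013) and Firpo and Pinto (2016), and estimators of extremal quantile effects by Zhang (2018) and Deuber, Li, Engelke, and Maathuis (2024). These papers give sufficient conditions. For a directly observed sample, two moments are the key condition for the Lorenz limit (Goldie, 1977), and they are necessary for regular estimation (arXiv:2612.17959). To our knowledge, the tail rates and the trade-off between moments and smoothness found here are new.

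We borrow several techniques. Perturbing two nuisance functions with shared random signs is the method of Robins et al. (2009). Estimating terms of different order at different resolutions follows Kerkyacharian and Picard (1996) and Robins et al. (2017), and using a separate fold for each factor follows Newey and Robins (2018). The reduced variance in regions of low probability is exploited for density estimation by Patschkowski and Rohde (2016).

Section 2 describes the model and the estimator. Section 3 treats the distribution function and its tail, Section 4 treats inequality measures, and Section 5 concludes. The proofs are in the Appendix.

## 2 Framework and Estimation Approach

### 2.1 Model

We take the support of $X^*$ to be a known rectangle, normalized to $J^*=[0,1]^d$. Fix $r>0$ and $\Lambda\ge2^d$. A function on $J^*$ belongs to $H^r(\Lambda)$ if its derivatives of order at most $\lceil r\rceil-1$ are bounded by $\Lambda$, and those of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $\Lambda$. Write $F(y|x)$ for the conditional distribution function of $Y$ given $X=x$.

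**Assumption 1** (Sampling). *The error $\varepsilon$ is independent of $X$ and of $X^*$. The data take one of two forms:*

*(a) $n$ i.i.d. copies of $(Y,X)$ and an independent i.i.d. sample of $n^*$ copies of $X^*$, with $n/n^*\to\lambda\in(0,\infty)$;*

*(b) $n=n^*$ i.i.d. copies of $(Y,X,X^*)$.*

**Assumption 2** (Smoothness). *On $J^*$, the densities $f$ of $X$ and $f^*$ of $X^*$ are at least $1/\Lambda$ and belong to $H^r(\Lambda)$. For every $y$, $F(y|\cdot)\in H^r(\Lambda)$.*

Cases (a) and (b) are Rothe's independent and dependent policy implementations, and all results hold in both. Assumption 2 is the Hölder form of his Assumption 3. It imposes no smoothness in $y$. We denote the resulting class by $\mathcal P(r)$, and set $w=f^*/f$ on $J^*$ and $w=0$ elsewhere.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters of the class, and $n$ is always taken sufficiently large.

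### 2.2 Objects of Interest

The distribution function of $Y^*$ is $F^*(y)=\int F(y|x)f^*(x)\,dx$. We write $S^*=1-F^*$ and $F^*(A)=\mathbb P(Y^*\in A)$. For a nonnegative outcome, let $\mu^*=\mathbb EY^*$ and $M(t)=\mathbb E(Y^*\wedge t)$. The Lorenz curve and Gini coefficient satisfy

$$L^*(u)=\frac1{\mu^*}\sup_{t\ge0}\{M(t)-(1-u)t\},\qquad G^*=1-2\int_0^1L^*=1-\frac{\int_0^\infty (S^*)^2}{\int_0^\infty S^*}.\tag{2.1}$$

Indeed, the supremum equals $\int_0^\infty(u-F^*)_+$, which is the integral of the quantile function over $[0,u]$.

### 2.3 Estimation

Our estimator is a reweighted empirical distribution, as Rothe's is. Its weights can work at resolutions finer than the spacing of the data, and the resolution can depend on the outcome. A number is called dyadic if it is a power of $1/2$.

*Folds.* Put $\gamma=(r\wedge1)/(5d)$ and $N=\lceil1/\gamma\rceil$. Split the data into $N+2$ equal folds, splitting both samples in case (a). One fold gives a pilot histogram $\bar f$ of $f$ on $J^*$, with dyadic cell side of order $n^{-1/(2d)}$, clipped to $[1/\Lambda,\Lambda]$. By Bernstein's inequality, $\|\bar f-f\|_\infty\le n^{-\gamma}$ with probability $1-O(n^{-2})$. Hence

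$$\eta_n=\|1-f/\bar f\|_\infty^N\quad\text{satisfies}\quad\mathbb E\eta_n\lesssim1/n.$$

For an interval $A$, the remaining folds $i=0,\dots,N$ are assigned to the functions

$$q_0(x)=\mathbb P(Y\in A|X=x)f(x),\qquad q_1=f^*,\qquad q_2=\dots=q_N=f.$$

From a fold of size $n_i$ we use a Poisson number of observations, with mean $\nu_i=n_i-n_i^{2/3}$. If a fold runs out, all weights are set to zero. This has probability at most $\exp(-cn^{1/3})$ and is negligible in every bound below, so we argue as if the folds were unlimited.

*A polynomial in place of the density ratio.* Define

$$\Phi(z_1,\dots,z_N)=\frac{z_1}{\bar f}\sum_{k=1}^{N}\prod_{i=2}^k\Big(1-\frac{z_i}{\bar f}\Big).$$

Then $\Phi(q_1,\dots,q_N)=w\{1-(1-f/\bar f)^N\}$, so that

$$\Big|\int_{J^*}q_0\,\Phi(q_1,\dots,q_N)-F^*(A)\Big|\le\eta_nF^*(A).\tag{2.2}$$

Expand $z_0\Phi=\sum_Ic_I\prod_{i\in I}z_i$. Each set $I\subset\{0,\dots,N\}$ contains $0$, and each $c_I$ is bounded and constant on the pilot cells.

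*Three resolutions.* Let $h_0$ be the largest dyadic number not exceeding $n^{-1/d}$. Let $K_0$ be the $L^2$ projection onto piecewise polynomials of degree at most $\lceil r\rceil$ on the grid cubes of side $h_0$. For dyadic $\ell$, let $K_\ell$ be the corresponding projection with degree $N\lceil r\rceil$ and side $\ell$. Its kernel $K_\ell(x,x')$ is $O(\ell^{-d})$ and vanishes unless $x$ and $x'$ share a cube. The same holds for $K_0$, with $h_0$ in place of $\ell$.

Fold $i$ gives the unbiased estimate $\hat K_\ell q_i(x)=\nu_i^{-1}\sum_jK_\ell(x,X_j)$, and likewise $\hat K_0q_i$. For $i=1$ we use $X_j^*$ in place of $X_j$, and for $i=0$ we multiply each summand by $\mathbb I\{Y_j\in A\}$.

Given a dyadic $h\in[h_0^2,h_0]$, let $h_1$ be the largest dyadic number not exceeding $\sqrt{hh_0}$. Put $\ell(U)=h$ if $|U|\le2$ and $\ell(U)=h_1$ if $|U|=3$. The estimator is

$$\hat F_h(A)=\sum_I\ \sum_{U\subset I,\,|U|\le3}\ \int_{J^*}c_I\prod_{i\in I\setminus U}\hat K_0q_i\ \prod_{i\in U}\big(\hat K_{\ell(U)}q_i-\hat K_0q_i\big).\tag{2.3}$$

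It is linear in fold 0. It therefore equals $\nu_0^{-1}\sum_jW_h(X_j)\mathbb I\{Y_j\in A\}$ for a weight function $W_h$ computed from the other folds. For a resolution $h(y)$ that varies with the outcome, we estimate $\mathbb Eg(Y^*)$ by

$$\hat F_{h(\cdot)}[g]=\frac1{\nu_0}\sum_jW_{h(Y_j)}(X_j)\,g(Y_j).\tag{2.4}$$

## 3 Asymptotic Properties

### 3.1 Preliminaries

Write $\bar{\mathbb E}$ for expectation given the pilot. Our rate bounds rest on the following result.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let all resolutions be dyadic numbers in $[h_0^2,h_0]$.*

*(i) For every interval $A=(y_1,y_2]$, possibly unbounded,*

$$|\bar{\mathbb E}\hat F_h(A)-F^*(A)|\lesssim h^r\min\{h^r,F^*(A)\}+\eta_nF^*(A).$$

*(ii) If $0\le g_t\le\bar g$ and the family $g_t$ is monotone and right-continuous in $t$, then*

$$\bar{\mathbb E}\sup_t\big|\hat F_{h(\cdot)}[g_t]-\bar{\mathbb E}\hat F_{h(\cdot)}[g_t]\big|\lesssim\frac1n\Big(\mathbb E\big[\bar g(Y^*)^2h(Y^*)^{-d}\big]\Big)^{1/2}.$$

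### 3.2 Main Result

For $1/n\le\tau\le1$, define

$$e_n(\tau)=\sqrt{\frac\tau n}+\min\Big\{\Big(\frac{\tau}{n^2}\Big)^{\frac{2r}{4r+d}},\ \tau\,(n^2\tau)^{-\frac{r}{2r+d}}\Big\}.\tag{3.1}$$

**Theorem 1.** *For every $r>0$, uniformly in $\tau\in[1/n,1]$,*

$$\inf_{\hat F}\ \sup_{\mathcal P(r)}\ \mathbb E\sup_{y:\,S^*(y)\le\tau}|\hat F(y)-F^*(y)|\ \asymp\ e_n(\tau).$$

At $\tau=1$ this gives the rate $n^{-1/2}+n^{-4r/(4r+d)}$ in supremum norm. The two terms in the minimum cross at

$$\tau_n=n^{-2r/(3r+d)},$$

where both equal $\tau_n^2$. The minimum is of larger order than the binomial error $\sqrt{\tau/n}$ exactly when

$$n^{2r/d-1}\ll\tau\ll n^{1-4r/d}.$$

For $d/4<r<d/3$, the centre and the extreme tail can thus be estimated at the rates available from a sample of $Y^*$, but a range between them cannot. That range closes at $r=d/3$.

This matters for bands whose width follows the pointwise standard error, such as those in Section 3.3 of Rothe (2010).

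**Corollary 1.** *Over $\mathcal P(r)$, the minimax risk for the loss*

$$\sup_y\frac{|\hat F(y)-F^*(y)|}{\sqrt{S^*(y)/n}+1/n}$$

*is $O(\log n)$ if $r\ge d/3$. It is at least of order $n^{(d-3r)/(2d+6r)}$ if $r<d/3$.*

### 3.3 Linear Representation

With $m_g(x)=\mathbb E(g(Y)|X=x)$, put

$$\mathcal L_n[g]=\frac1{n^*}\sum_{j=1}^{n^*}\big(m_g(X_j^*)-\mathbb Eg(Y^*)\big)+\frac1n\sum_{j=1}^nw(X_j)\big(g(Y_j)-m_g(X_j)\big).$$

**Proposition 2.** *If $r>d/4$, there is an estimator $\tilde F$ such that, at every element of $\mathcal P(r)$,*

$$\sup_y\big|\tilde F(y)-F^*(y)-\mathcal L_n[\mathbb I\{\cdot\le y\}]\big|=O_p\big((n\log n)^{-1/2}\big).$$

This is the representation behind Theorem 1 of Rothe (2010), so $\tilde F$ has the Gaussian limit stated there.

## 4 Application to Inequality Measures

### 4.1 Minimax Rates

Fix $p>1$ and $B\ge2$. Let $\mathcal P(r,p)$ consist of the elements of $\mathcal P(r)$ with $Y\ge0$, $\mathbb EY^*\ge1$ and $\mathbb E(Y^*)^p\le B^p$.

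**Theorem 2.** *Let*

$$\rho=\min\Big\{\frac12,\;1-\frac1p,\;\frac{4r}{4r+d},\;\frac{(4-2/p)\,r}{3r+d}\Big\}.$$

*For each of the losses $|\hat\mu-\mu^*|$, $\sup_u|\hat L(u)-L^*(u)|$ and $|\hat G-G^*|$, the minimax risk over $\mathcal P(r,p)$ is of order $n^{-\rho}$, unless $r\le d/4$ and $p=2+d/(2r)$. In that case it lies between constant multiples of $n^{-\rho}$ and $n^{-\rho}\log n$.*

The link with Theorem 1 is that an event of probability $\tau$ can carry outcomes of size $\tau^{-1/p}$. The last entry of $\rho$ comes from $\tau_n^{-1/p}\tau_n^2$. For $p\ge2$, we have $\rho=1/2$ exactly when $r$ is at least

$$r_p=d\,\max\Big\{\frac14,\frac p{5p-4}\Big\}.$$

For example, take $d=7$ and $r=2$. The distribution function is estimable at rate $n^{-1/2}$. The Gini coefficient has this rate only if $p\ge8/3$, and its rate with two moments is $n^{-6/13}$.

### 4.2 Gaussian Limits

Propositions 5 and 6 of Rothe (2010) concern a fixed distribution. The same threshold governs statements of that kind. Let $y_u$ be the $u$-quantile of $Y^*$, with $y_0=0$ and $y_1=\infty$.

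**Theorem 3.** *Let $p\ge2$. Consider the elements of $\mathcal P(r)$ for which $\mathbb E(Y^*)^p<\infty$, $F^*(0)=0$, and $F^*$ is continuous and strictly increasing on $[0,\infty)$.*

*(i) If $r>r_p$, there is an estimator $\tilde L$ such that, at each of these distributions and uniformly in $u\in[0,1]$,*

$$\tilde L(u)-L^*(u)=\frac1{\mu^*}\mathcal L_n\big[y\mapsto y\wedge y_u-L^*(u)\,y\big]+o_p(n^{-1/2}).$$

*The process $\sqrt n(\tilde L-L^*)$ converges weakly to a centred Gaussian process, and the implied Gini estimator is asymptotically normal.*

*(ii) If $r<r_p$, then for every sequence of estimators $\hat G_n$ there is one such distribution at which $\sqrt n(\hat G_n-G^*)$ is not bounded in probability.*

In the example proving (ii), $Y$ has a known log-logistic distribution. Every conditional density of $Y$ is continuous and lies between $1/2$ and $3/2$ times the marginal density. The example therefore meets the density, moment and tail conditions of Rothe's Proposition 5. Since the law of $Y$ is known, (ii) also applies to the Gini policy effect. Together with Proposition 2, it shows that those conditions and a Gaussian limit for the distribution function do not suffice for a Lorenz limit.

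### 4.3 Weights That Ignore the Outcome

Rothe's weights depend only on the covariates, so they need to be computed only once. This restriction has a price.

**Proposition 3.** *Let $p\ge2$ and $s=r(2-1/p)$. Consider estimators $n^{-1}\sum_jw_jY_j$ of $\mu^*$ whose weights, of either sign, depend only on the covariate data and on independent randomization. Their minimax absolute error over $\mathcal P(r,p)$ is of order $n^{-1/2}+n^{-2s/(2s+d)}$.*

Such estimators lose a power of $n$ whenever $p>2$ and $r<pd/(4p-2)$. In the example with $d=7$ and $r=2$, they need four moments for the root-$n$ rate, while (2.4) needs only $8/3$. The gain comes from giving large outcomes a finer resolution, which is affordable because they are rare.

## 5 Conclusions

When the support of $X^*$ is known, the condition $r>d$ can be weakened to $r>d/4$ for the Gaussian limit of the counterfactual distribution function. For the Lorenz curve and Gini coefficient with two moments it can be weakened to $r>d/3$, and no smaller threshold is possible. The difference between the two thresholds disappears at four moments.

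Our estimators are built to establish these limits, and their tuning uses the parameters of the class. We have not treated adaptation or the bootstrap, and the logarithmic gap in Theorem 2 remains open.

## A Proofs of Theorems and Propositions

### A.1 Proof of Proposition 1

We use a standard maximal inequality (compare Pollard, 1990, Section 7).

**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ be independent nonnegative right-continuous processes, all nondecreasing or all nonincreasing, with suprema $\bar\xi_i$. Then*

$$\mathbb E\sup_t\Big|\sum_i(\xi_i(t)-\mathbb E\xi_i(t))\Big|\lesssim\Big(\sum_i\mathbb E\bar\xi_i^2\Big)^{1/2}.$$

*Proof.* Symmetrize with random signs and condition on the processes. The function $v(t)=\sum_i\bar\xi_i\xi_i(t)$ takes values in $[0,\bar v]$, where $\bar v=\sum_i\bar\xi_i^2$. By monotonicity, $\sum_i(\xi_i(t)-\xi_i(t'))^2\le|v(t)-v(t')|$. The covering number at radius $\epsilon$ is therefore at most $1+\bar v/\epsilon^2$. Dudley's entropy bound gives $C\sqrt{\bar v}$, and Jensen's inequality finishes the proof. $\square$

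*Part (i).* By (2.2), it suffices to treat each $I$ separately. Put $v_i=q_i-K_0q_i$ and, for $\ell=\ell(U)$, put $e_i=q_i-K_\ell q_i$. All the $q_i$ lie in a fixed Hölder ball of order $r$, and the projections are uniformly bounded on $L^1$ and $L^\infty$. Hence

$$\|K_0q_i\|_\infty\lesssim1,\qquad\|v_i\|_\infty\lesssim h_0^r,\qquad\|e_i\|_\infty\lesssim\ell^r.$$

Since $f\le\Lambda^2f^*$ on $J^*$, the $L^1$ norms of $K_0q_0$, $v_0$ and $e_0$ are $O(F^*(A))$. We have

$$\int c_I\prod_{i\in I}q_i=\sum_{U\subset I}\int c_I\prod_{i\in I\setminus U}K_0q_i\prod_{i\in U}v_i.$$

By independence of the folds, the mean of (2.3) is obtained by dropping the terms with $|U|\ge4$ and replacing $v_i$ by $v_i-e_i$ in the others. Multiplying out gives one error term for each nonempty $U'\subset U$, in which $v_i$ is replaced by $-e_i$ for $i\in U'$.

We first prove the bound $h^{2r}$. If $|U'|\ge2$, the error term is $O(\ell^{2r}h_0^{r(|U|-2)})$.

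Suppose $U'=\{i\}$. On each cube of side $\ell$, replace $q_k$ by its Taylor polynomial in every $v_k$ with $k\in U\setminus\{i\}$. The factor multiplying $e_i$ becomes a polynomial of degree at most $N\lceil r\rceil$, which is orthogonal to $e_i$. The replacement changes that factor by $O(\ell^rh_0^{r(|U|-2)})$ if $|U|\ge2$, and not at all if $|U|=1$.

The error is thus zero for $|U|\le1$, $O(h^{2r})$ for $|U|=2$, and $O(h^rh_0^{2r})$ for $|U|=3$. The dropped terms are $O(h_0^{4r})$. As $h_0^2\le h$, all of these are $O(h^{2r})$.

For the bound $h^rF^*(A)$, use the $L^1$ norm of the factor with index 0.

- If $|U|\ge3$, each error term or dropped term has two factors $v_k$ or $e_k$ with $k\ge1$. It is $O(h_0^{2r}F^*(A))$.
- If $|U|=2$ and $U'$ contains some $k\ge1$, the factor $e_k$ supplies $h^r$.
- If $|U|=2$ and $U'=\{0\}$, the Taylor argument gives $O(h^r\|e_0\|_1)$.

This proves (i).

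*Part (ii).* Put $\beta_\ell=(h_0/\ell)^d$. We claim that

$$\bar{\mathbb E}W_h(x)^2\lesssim\beta_h.\tag{A.1}$$

Write $z\sim z'$ if the two points share a cube of side $\ell$. For $i\ge1$, let $D_i=\hat K_\ell q_i-\hat K_0q_i$. The covariance formula for Poisson sums and $nh_0^d\asymp1$ give

$$\mathbb E(\hat K_0q_i(z))^2\lesssim1,\qquad|\mathbb ED_i(z)D_i(z')|\lesssim1+\beta_\ell\mathbb I\{z\sim z'\}.$$

Consider one term of (2.3), and let $Z$ be the product of $c_I$ and its independent factors with $i\ge1$.

If $0\in U$, the term contributes $(K_\ell-K_0)Z$ to $W_h$. By Minkowski's inequality its second moment is $O(\beta_\ell^{|U|-1})$. If $0\notin U$, it contributes $K_0Z$. With $Q$ the cube of side $h_0$ containing $x$, its second moment is at most a constant times

$$h_0^{-2d}\int_Q\int_Q(1+\beta_\ell\mathbb I\{z\sim z'\})^{|U|}\,dz\,dz'\lesssim1+\beta_\ell^{|U|-1}.$$

Since $\beta_{h_1}^2\asymp\beta_h$, this proves (A.1).

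Given the pilot, the weights on a cube $Q$ of side $h_0$ depend only on points in $Q$. By Poisson sampling, the contributions of different cubes to (2.4) are independent. Split the weights into positive and negative parts and apply Lemma 1 to each.

Condition on folds $1,\dots,N$ and use the Cauchy–Schwarz inequality. The second moment of the envelope for $Q$ is then at most

$$\big(\nu_0^{-1}+\mathbb P(X\in Q)\big)\,\bar{\mathbb E}\big[W_{h(Y)}(X)^2\,\bar g(Y)^2\,\mathbb I\{X\in Q\}\big].$$

The first factor is $O(1/n)$. Summing over $Q$, and using (A.1) and $f\le\Lambda^2f^*$, proves (ii). $\square$

### A.2 Proof of Theorem 1 and Corollary 1

*Upper bound.* Take $\hat F(y)=1-\hat F_h((y,\infty))$. By Proposition 1, its risk is at most a constant times

$$h^r\min(h^r,\tau)+\frac{\sqrt\tau}{nh^{d/2}}+\frac\tau n.\tag{A.2}$$

The first two terms are equal at

$$h_*=\max\big\{(\tau/n^2)^{1/(4r+d)},\ (n^2\tau)^{-1/(2r+d)}\big\}\le1,$$

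and their common value is the minimum in (3.1). Since $\min(h^r,\tau)^2\le h^r\tau$, we have $h_*\ge n^{-2/(3r+d)}\ge h_0^2$. Rounding $\min(h_*,h_0)$ down to a dyadic number makes (A.2) $O(e_n(\tau))$.

*The construction.* Let $\phi\ne0$ be smooth and compactly supported in $(0,1)^d$, with $|\phi|\le1$ and $\int\phi=0$. Divide a dyadic cube $D\subset[1/2,1]^d$ into cubes $Q$ of side $h$. Let $\phi_Q$ be $\phi$ shifted and dilated to $Q$, and put $\phi_\sigma=\sum_Q\sigma_Q\phi_Q$ for signs $\sigma_Q$.

Let $\Psi(v)=\sin^2(\pi v)/\pi$ on $[0,1]$ and $\Psi=0$ elsewhere, so that $\Psi'$ is continuous and $|\Psi'|\le1$. Take a survival function $S_0$, a sign $\omega$, and positive numbers $\tau\le1$, $a\le\tau/2$ and $b\le1/2$. Define

$$f^*=1+\omega b\phi_\sigma,\qquad f(x)=2^{-d}f^*(x/2)\ \text{ on }[0,2]^d,$$

$$1-F(y|x)=S_0(y)+a\phi_\sigma(x)\Psi(S_0(y)/\tau).\tag{A.3}$$

To generate $Y$, draw $V\in[0,1]$ with conditional density $1+(a/\tau)\phi_\sigma(x)\Psi'(v/\tau)$, and let $Y>y$ exactly when $V<S_0(y)$. Conditional quantiles give a representation of the form (1.1). In case (b) we set $X^*=X/2$.

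The density $f$ is constant on $J^*$, so $Y$ has survival function $S_0$. For every $\sigma$,

$$S^*=S_0+\omega\theta\,\Psi(S_0/\tau),\qquad\theta=ab\,|D|\int\phi^2.\tag{A.4}$$

**Lemma 2.** *There is $c_0\in(0,1/2]$ with the following properties.*

*(i) If $a,b\le c_0h^r$, the model belongs to $\mathcal P(r)$.*

*(ii) Let the $\sigma_Q$ be independent fair signs. If $n^2h^da^2b^2\le c_0\tau$, the laws of the data under $\omega=1$ and $\omega=-1$ are within $1/2$ in total variation.*

*Proof.* Part (i) follows by scaling, because the bumps have disjoint supports.

For (ii), both sampling schemes can be simulated from $n'=n+n^*$ copies of $(V,X)$, since $X/2$ has density $f^*$. Replace $n'$ by a Poisson number with mean $2n'$. This number is at least $n'$ with probability at least $1/2$, so it suffices to bound the distance between the Poisson mixtures by $1/4$.

These mixtures are products over the regions $Q\cup2Q$, times a common factor. Let $P_\pm$ be the density of the points with $X\in Q$ when $\sigma_Q=\pm1$. Let $R_\pm$ be the density of the points with $X\in2Q$ when $\omega\sigma_Q=\pm1$. Write $P_\pm=P_e\pm P_o$ and $R_\pm=R_e\pm R_o$. The mixture density on $Q\cup2Q$ is $P_eR_e+\omega P_oR_o$.

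Let $H^2(P,R)=\int(\sqrt P-\sqrt R)^2$. For $|z|\le x$ we have

$$z^2/x\le(\sqrt{x+z}-\sqrt{x-z})^2\le2z^2/x.$$

The value of $H^2$ between the two mixtures on $Q\cup2Q$ is therefore at most

$$2\int\frac{P_o^2}{P_e}\int\frac{R_o^2}{R_e}\le2H^2(P_+,P_-)\,H^2(R_+,R_-).$$

For Poisson processes, $H^2$ is at most the squared $L^2$ distance between the square roots of the intensities. Thus

$$H^2(P_+,P_-)\lesssim nh^da^2/\tau,\qquad H^2(R_+,R_-)\lesssim nh^db^2.$$

Summing over at most $h^{-d}$ cubes gives $H^2\lesssim n^2h^da^2b^2/\tau$. Total variation is at most $H$, which proves (ii). $\square$

*Lower bound.* Take $D=[1/2,1]^d$, a dyadic $h\in(h_*/4,h_*/2]$, $b=c_0h^r$ and $a=c_0\min(h^r,\tau)$. Both parts of Lemma 2 apply, and $\theta$ has the order of the minimum in (3.1).

Alternatively, set $b=0$ and let $V$ be independent of $X$, with density $1+\omega(\theta/\tau)\Psi'(v/\tau)$ and $\theta=c\sqrt{\tau/n}$. Then $S^*$ again has the form in (A.4), and $H^2\lesssim n\theta^2/\tau=c^2$. Choosing the construction with the larger $\theta$ yields the following statement.

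> **(T)** For every $\tau\in[1/n,1]$ and every $S_0$, there are two priors on $\mathcal P(r)$ whose data laws are within $1/2$ in total variation, and under which $S^*=S_0\pm\theta\Psi(S_0/\tau)$ with $e_n(\tau)\lesssim\theta\le\tau/2$.

Choose $S_0$ and $y$ with $S_0(y)=\tau/2$. Then $S^*(y)=\tau/2\pm\theta/\pi\le\tau$, and Le Cam's two-point argument proves the theorem.

*The corollary.* If $r\ge d/3$, take $h=h_0$. Then $h^r\min(h^r,\tau)\le h^{3r/2}\sqrt\tau\le\sqrt{\tau/n}$. Divide (A.2) by $\sqrt{\tau/n}$ and sum over the $O(\log n)$ dyadic values of $\tau\in[1/n,1]$. If $r<d/3$, Theorem 1 at $\tau_n$ gives a lower bound of order $\sqrt n\,\tau_n^{3/2}=n^{(d-3r)/(2d+6r)}$. $\square$

### A.3 Proof of Proposition 2

Condition on a pilot with $\|\bar f-f\|_\infty\le n^{-\gamma}$. Take a dyadic $\ell\asymp h_0\log n$, and put $\zeta=(n\ell^d)^{-1/2}\lesssim(\log n)^{-1/2}$. We call a term negligible if it is $O_p(\zeta/\sqrt n)$ uniformly in $y\le\infty$. With $q_0=F(y|\cdot)f$, set

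$$\hat\Phi=\Phi(\hat K_\ell q_1,\dots,\hat K_\ell q_N),\qquad\hat\vartheta(y)=\int\hat\Phi\,\hat K_\ell q_0.$$

To bound the bias, write $K_\ell q_i=q_i-e_i$ and multiply out. Terms with two or more factors $e_i$ are $O(\ell^{2r})$. So are terms with one, by the Taylor argument of Section A.1. By (2.2), the bias is $O(\ell^{2r}+1/n)$, which is negligible because $r>d/4$.

Let $\mathbb G_ig=\nu_i^{-1}\sum_jg-\mathbb Eg$ denote the centred sum over fold $i$. Then

$$\hat\vartheta(y)-\bar{\mathbb E}\hat\vartheta(y)=\mathbb G_0\big[(K_\ell\hat\Phi)(X)\mathbb I\{Y\le y\}\big]+\int(\hat\Phi-\bar{\mathbb E}\hat\Phi)K_\ell q_0.\tag{A.5}$$

At each $x$, the variables $\xi_i=\hat K_\ell q_i-K_\ell q_i$ are independent and centred, with variance $O(\zeta^2)$. The polynomial $\hat\Phi$ is affine in each of them, with bounded coefficients. Up to errors $O(n^{-\gamma}+\ell^r)$, its constant term is $w$ and its linear coefficients are $1/f,\,-w/f,\,0,\dots,0$. Hence, uniformly in $x$,

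$$\hat\Phi-\bar{\mathbb E}\hat\Phi=\frac{\xi_1-w\xi_2}f+R,\qquad\bar{\mathbb E}R=0,\qquad\bar{\mathbb E}R^2\lesssim\zeta^4,\qquad\bar{\mathbb E}(K_\ell\hat\Phi-w)^2\lesssim\zeta^2.$$

Apply the last step of Section A.1 to the weight $K_\ell\hat\Phi-w$, conditionally on folds $1,\dots,N$. It shows that replacing $K_\ell\hat\Phi$ by $w$ in (A.5) has a negligible effect.

The contribution of $R$ is $\sum_Q\int_Q(K_\ell R)q_0$, summed over cubes of side $\ell$. The summands are independent and centred. Each is a difference of two monotone processes whose envelopes have second moment $O(\ell^{2d}\zeta^4)$. By Lemma 1 the sum is $O_p(\ell^{d/2}\zeta^2)$, which is negligible.

The linear terms equal

$$\mathbb G_1[K_\ell(f^{-1}K_\ell q_0)]-\mathbb G_2[K_\ell(wf^{-1}K_\ell q_0)].$$

These integrands differ from $F(y|\cdot)$ and $wF(y|\cdot)$ by $O(\ell^r)$ uniformly. Splitting the kernels into positive and negative parts writes each discrepancy as a difference of two bounded families that are monotone in $y$. Its $L^2$ bracketing numbers are therefore $O(\epsilon^{-4})$.

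The expected supremum of an empirical process is at most a constant times the bracketing integral up to the norm of the envelope (van der Vaart, 2000, Corollary 19.35). Here that integral is $O(\ell^r\sqrt{\log n})$. We apply this given the Poisson count, whose fluctuation adds $O_p(\ell^r/\sqrt n)$. Up to negligible terms, we obtain

$$\hat\vartheta(y)-F^*(y)=\mathbb G_0[w(X)\mathbb I\{Y\le y\}]+\mathbb G_1[F(y|X^*)]-\mathbb G_2[w(X)F(y|X)].$$

The ratio $\hat\vartheta(y)/\hat\vartheta(\infty)$ has the same expansion, with $F^*(y)$ subtracted from $\mathbb I\{Y\le y\}$ and from $F(y|\cdot)$. All three integrands then have mean zero. By Lemma 1, restoring the $O_p(n^{2/3})$ unused observations and replacing $\nu_i$ by $n_i$ has a negligible effect.

Let $\tilde F$ be the average of this ratio over the $N+2$ cyclic rotations of the folds. Every fold takes every role once, so the linear terms average to $\mathcal L_n[\mathbb I\{\cdot\le y\}]$. $\square$

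### A.4 Proof of Theorem 2

*Upper bound.* Put $\delta=n^{-\rho}$, $T=n^{1/p}$ and $\bar h=(n\delta)^{-2/d}$. Let $A_0=[0,1]$ and $A_k=(2^{k-1},2^k]$ for $k\ge1$. On $A_k$, use the resolution $h^{(k)}$ obtained by rounding $\bar h\,2^{-k(p-2)/d}$ down to a power of two and clipping it to $[h_0^2,h_0]$. Define

$$\hat M(t)=\hat F_{h(\cdot)}[y\mapsto y\wedge t\wedge T].$$

We show that $\mathbb E\sup_t|\hat M(t)-M(t)|\lesssim\delta$, with an extra factor $\log n$ in the exceptional case.

Truncation at $T$ costs at most $B^pT^{1-p}\lesssim\delta$. Since $h(y)^{-d}\lesssim(n\delta)^2(1\vee y)^{p-2}+n$, the square of the bound in Proposition 1(ii) is at most a constant times

$$\delta^2\,\mathbb E(1\vee Y^*)^p+n^{-1}\mathbb E(Y^*\wedge T)^2\lesssim\delta^2.$$

For the bias, note that

$$(y\wedge t)\mathbb I\{y\in A_k\}=\int_0^{t\wedge2^k}\mathbb I\{y\in A_k,\ y>v\}\,dv$$

and that $F^*(A_k)\lesssim2^{-kp}$. By Proposition 1(i), the bias is at most a constant times

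$$\eta_n+\sum_{k\ge0}2^k(h^{(k)})^r\min\{(h^{(k)})^r,2^{-kp}\}.\tag{A.6}$$

For a constant resolution $h$, summing the two geometric series gives

$$\sum_k2^kh^r\min(h^r,2^{-kp})\lesssim h^{r(2-1/p)}.\tag{A.7}$$

The terms of (A.6) with $h^{(k)}=h_0^2$ thus contribute $O(n^{-(4-2/p)r/d})=O(\delta)$. With $\kappa=(p-2)r/d$, the other terms contribute at most a constant times

$$\sum_k\min\big\{\bar h^{2r}2^{k(1-2\kappa)},\ \bar h^r2^{k(1-\kappa-p)}\big\}.$$

There are four cases.

1. If $\kappa>1/2$, this sum is $O(\bar h^{2r})$. The inequality $\bar h^{2r}\le\delta$ is equivalent to $\rho\le4r/(4r+d)$.
2. If $\kappa=1/2$, that is, $p=2+d/(2r)$, the sum is $O(\bar h^{2r}\log n)=O(\delta\log n)$. When $r>d/4$ we have $\rho<4r/(4r+d)$, and the logarithm is absorbed.
3. If $1-p<\kappa<1/2$, the first sequence increases and the second decreases. The sum is at most a constant times their value at the crossing, which is $\bar h^{r(2p-1)/(p-\kappa)}$. This is at most $\delta$ exactly when $\rho\le(4-2/p)r/(3r+d)$.
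4. If $\kappa\le1-p$, then $p<2$ and $r/d\ge(p-1)/(2-p)$. Using $h^{(k)}\le h_0$ and (A.7) directly bounds the sum in (A.6) by $O(n^{-(2-1/p)r/d})=O(n^{-(1-1/p)})$.

This proves the bound for $\hat M$. The supremum in (2.1) is 1-Lipschitz in $M$, uniformly in $u$, and it equals $\mu^*$ at $u=1$. Substitute $\hat M$, and clip the estimated mean to $[1,B]$ and the estimated Lorenz curve to $[0,1]$. All three upper bounds follow.

*Lower bound.* Let $S\pm\Xi$ be survival functions on $[0,\infty)$ with $\Xi\ge0$. By (2.1), their Gini coefficients satisfy

$$G_+-G_-=\frac{2\int(S^2+\Xi^2)\int\Xi-4\int S\int S\,\Xi}{(\int S)^2-(\int\Xi)^2}.$$

Consequently,

$$G_+-G_-\ge\frac{\int S^2\int\Xi}{(\int S)^2}\qquad\text{if }S\le\frac{\int S^2}{4\int S}\text{ on }\{\Xi>0\}.\tag{A.8}$$

Apply (T) with $\tau\le1/3$ and with $S_0$ the survival function of

$$Y=\begin{cases}1+\tau^{-1/p}&\text{with probability }\tau/2,\\1&\text{otherwise.}\end{cases}\tag{A.9}$$

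Under both priors, $Y^*\ge1$ and $\mathbb P(Y^*>1)\le\tau$. Hence $\|Y^*\|_p\le2$, and the priors are supported on $\mathcal P(r,p)$.

The two means differ by $2\theta\tau^{-1/p}/\pi$. Since $\int S_0^2\ge1$ and $\int S_0\le3/2$, (A.8) shows that the Gini coefficients differ by at least a constant multiple of this amount. The same then holds for the Lorenz curves in supremum norm. Each minimax risk is therefore $\gtrsim\tau^{-1/p}e_n(\tau)$.

The choice $\tau=1/3$ gives $n^{-1/2}+n^{-4r/(4r+d)}$. The choice $\tau=1/n$ gives $n^{-(1-1/p)}$, and $\tau=\tau_n$ gives $n^{-(4-2/p)r/(3r+d)}$. $\square$

### A.5 Proof of Theorem 3

*Part (i).* Here $\delta=n^{-1/2}$. With $t_n=\log\log n$, combine the estimators of Sections A.3 and A.4:

$$\tilde M(t)=\int_0^{t\wedge t_n}(1-\tilde F)+\hat M(t)-\hat M(t\wedge t_n).$$

By Proposition 2, the error of the integral is $\mathcal L_n[y\wedge t\wedge t_n]+o_p(n^{-1/2})$, uniformly in $t$.

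The remaining difference is (2.4) applied to $(y\wedge t\wedge T-t_n)_+$. By Proposition 1(ii), its stochastic error has expected supremum

$$\lesssim n^{-1/2}\big(\mathbb E[(Y^*)^p\mathbb I\{Y^*>t_n\}]\big)^{1/2}=o(n^{-1/2}).$$

Its bias is bounded by (A.6). This is $o_p(n^{-1/2})$, because $r>r_p$ makes the inequalities on $\rho$ in cases 1–3 strict. Truncation costs $o(T^{1-p})=o(n^{-1/2})$.

Finally, Lemma 1 and the finite second moment give $\sup_t|\mathcal L_n[(y\wedge t-t_n)_+]|=o_p(n^{-1/2})$. Hence, uniformly in $t$,

$$\sqrt n(\tilde M(t)-M(t))=Z_n(t)+o_p(1),\qquad Z_n(t)=\sqrt n\,\mathcal L_n[y\wedge t].$$

The summands of $Z_n$ are differences of monotone families with square-integrable envelopes, and they are $L^2$-continuous in $t\in[0,\infty]$. By the bracketing central limit theorem, $Z_n$ converges weakly to a centred Gaussian process with paths in $C[0,\infty]$.

Let $\Gamma(M)(u)$ be the supremum in (2.1). For $Z\in C[0,\infty]$ and $\epsilon>0$,

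$$\frac{\Gamma(M+\epsilon Z)(u)-\Gamma(M)(u)}\epsilon=\sup_t\Big\{Z(t)-\frac{\chi(u,t)}\epsilon\Big\},\qquad\chi(u,t)=\int_{y_u}^t(F^*-u)\ge0.$$

The right side is at least $Z(y_u)$. For the reverse bound, let $\epsilon_k\to0$ and $u_k\to u$, and take near-maximizers $t_k$. Then $\chi(u_k,t_k)\to0$. Since $F^*$ is continuous and strictly increasing, this forces $t_k\to y_u$ in $[0,\infty]$. The quotient therefore converges to $Z(y_u)$ uniformly in $u$.

As $\Gamma$ is Lipschitz, it is Hadamard differentiable tangentially to $C[0,\infty]$. The delta method applied to $\tilde L=\Gamma(\tilde M)/\Gamma(\tilde M)(1)$ proves (i).

*Part (ii).* Let $S_0(y)=1/(1+y^{p'})$ with $p'>p$. We distinguish two cases.

- If $r<d/4$, let $\tau$ be a small constant.
- Otherwise $r<pd/(5p-4)$. Let $\tau=\tau_n$, and take $p'$ so close to $p$ that $(4-2/p')r/(3r+d)<1/2$.

Choose $h,a,b$ as in Section A.2. In both cases $\sqrt n\,ab\,\tau^{-1/p'}$ grows like a positive power of $n$.

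Take disjoint dyadic cubes $D_k\subset[1/2,1]^d$. Choose sample sizes $n(k)\to\infty$ so large that $|D_k|\ge1/\log n(k)$ and that the corresponding $h$ is smaller than the side of $D_k$. On $D_k$, insert the perturbation (A.3) for sample size $n(k)$, with its own sign $\omega_k$ and its own signs $\sigma_Q$.

The bumps have disjoint supports, so the combined model belongs to $\mathcal P(r)$ if $c_0$ is small. Its conditional densities are continuous and lie between $1/2$ and $3/2$ times $-S_0'$. It therefore satisfies the conditions of the theorem.

Give all signs independent fair priors, and fix those not attached to $D_k$. They affect only the common factor in the proof of Lemma 2. At sample size $n(k)$, the mixtures for $\omega_k=\pm1$ are thus within $1/2$ in total variation.

The two counterfactual survival functions have the form $S\pm\Xi$, where $S_0/2\le S\le3S_0/2$ and $\Xi=\theta\Psi(S_0/\tau)$. For small $\tau$, (A.8) applies and $\int\Xi\gtrsim\theta\tau^{-1/p'}$. The two Gini coefficients therefore differ by at least $2\delta_k$, where $\delta_k\asymp|D_k|\,ab\,\tau^{-1/p'}$ and $\sqrt{n(k)}\,\delta_k\to\infty$.

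It follows that the prior mean of $\mathbb P(|\hat G_{n(k)}-G^*|\ge\delta_k)$ is at least $1/4$ for every $k$. By the reverse Fatou lemma, some fixed choice of all signs satisfies

$$\limsup_k\ \mathbb P(|\hat G_{n(k)}-G^*|\ge\delta_k)\ge1/4.\qquad\square$$

### A.6 Proof of Proposition 3

For the upper bound, use (2.4) with $g(y)=y$ and a constant resolution $h\asymp\min(h_0,n^{-2/(2s+d)})$. By Proposition 1 and (A.7), the risk is $O(h^s+n^{-1}h^{-d/2})$, as required.

The lower bound $n^{-1/2}$ follows from Theorem 2. For the other term, suppose that given weights have worst-case risk $\delta$. Take a dyadic $h\le n^{-2/(2s+d)}$ of that order. Use the covariate laws of Section A.2 with $D=[1/2,1]^d$ and $b=c_0h^r$. We apply the weights to three outcome laws.

First, let $Y$ be uniform on $\{1,2\}$ and independent of the covariates. Given the weights, the error is a constant plus a symmetric sum. Khintchine's inequality gives

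$$\mathbb E\,n^{-1}\Big(\sum_jw_j^2\Big)^{1/2}\lesssim\delta.\tag{A.10}$$

Second, use (A.3) and (A.9) with $\tau=h^r$ and $a=c_0h^r$. This model belongs to $\mathcal P(r,p)$. Its regression function is $\bar m=\mu_0+a\tau^{-1/p}\phi_\sigma/\pi$, where $\mu_0=\int S_0$. By Jensen's inequality,

$$\mathbb E\Big|n^{-1}\sum_jw_j\bar m(X_j)-\int\bar mf^*\Big|\le\delta.\tag{A.11}$$

Third, let $Y$ take the values $\mu_0\pm1$, with the same regression function $\bar m$. Its conditional variance is at most one. By (A.10) and (A.11), the weights estimate its counterfactual mean with risk $O(\delta)$.

This third model has the form (A.3), with $1$ in place of $\tau$ and $a'=c_0h^{r(1-1/p)}/2$ in place of $a$. Lemma 2(ii) does not require membership in $\mathcal P(r)$, and it applies because $n^2h^d(a'b)^2\le c_0$. The counterfactual means under $\omega=\pm1$ differ by an amount of order $a'b\asymp h^s$. Hence $\delta\gtrsim n^{-2s/(2s+d)}$. $\square$
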